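\documentclass{article}

\usepackage{amsmath,amssymb,bm}

\newcommand{\vA}{\bm{A}}
\newcommand{\vB}{\bm{B}}
\newcommand{\mB}{\bar{\bm{B}}}
\newcommand{\vJ}{\bm{J}}
\newcommand{\vD}{\bm{D}}
\newcommand{\vU}{\bm{U}}
\newcommand{\vx}{\bm{x}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}

\title{Online Learning for Ensemble Teachers\\ as Learning from One Noisy Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
We give a short proof of the theorem of Miyoshi and Okada on a linear student that learns online from $K$ imperfect teachers placed around a true teacher. The theorem says that more teachers, and more varied ones, lower the generalization error if the learning rate $\eta$ is below 1 and raise it if $\eta$ is above 1. It also says that a sufficiently varied ensemble aligns the student with the true teacher as $\eta\to0$ and $K\to\infty$. We measure the student from the mean of the teachers. The ensemble then acts as one teacher whose noise variance is increased by the variance $V$ of the ensemble, and two uncoupled scalar equations replace the original system of $K+2$ equations. The steady squared distance to the true teacher loses $V$ through averaging and regains $\eta V/(2-\eta)$ through noise, which gives the reversal. Self-averaging, which the original analysis assumes, is proved both for teachers used in turn and for teachers chosen at random.

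\medskip
\noindent keywords: ensemble teachers, online learning, generalization error, mean teacher, self-averaging

\section{Introduction}
In online learning, a student sees each example once, adjusts its weights, and moves on to the next example. When the number of weights is large, its progress can often be described by a few order parameters that follow deterministic equations \cite{Saad}. The examples need not come from the rule that the student is meant to learn. They may come from several teachers, each of whom knows that rule only approximately.

Miyoshi and Okada \cite{MO} studied this situation for noisy linear perceptrons. They obtained the learning curve of a student trained by $K$ ensemble teachers, and found that the effect of the number and variety of the teachers changes sign at learning rate $\eta=1$. Their derivation follows the length of the student, its overlap with the true teacher, and its overlap with each ensemble teacher. It takes self-averaging as given and solves the resulting $K+2$ simultaneous differential equations. The method has since been applied to nonlinear perceptrons \cite{Utsumi,HM} and to slowly switched teachers \cite{Slow}. Hara and Miyoshi \cite{HM}, drawing on earlier work with their collaborators, describe the mechanism as follows: over a macroscopic time, the student receives the average of the updates proposed by the teachers.

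Learning from a single noisy linear teacher is much easier to analyze. For isotropic inputs, the mean squared distance to the teacher obeys one closed recursion. This is classical in the theory of the least-mean-squares algorithm \cite{FW,WXS}; see \cite{Valeyre} for a recent account. It is also standard in that theory to measure the weights from the least-squares optimum and to regard the residual as noise \cite{DB}.

In this paper, we use that device to remove the individual teachers from the problem. Let $V$ be the mean squared distance of the ensemble teachers from their mean. This one number plays two roles. First, the mean teacher is closer to the true teacher, by exactly $V$ in squared distance, than the ensemble teachers are on average. This is the ambiguity decomposition of Krogh and Vedelsby \cite{KV}. Second, the student experiences the disagreement among its teachers as noise of variance $V$, which adds $\eta V/(2-\eta)$ to its steady squared distance from the mean teacher. The first effect is the larger for $0<\eta<1$, and the second for $1<\eta<2$.

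Section~\ref{sec:eq} replaces the derivation in \cite{MO} and recovers the full time dependence for nonuniform teachers. Section~\ref{sec:sa} supplies the self-averaging that is assumed there. General results of that kind are available for independent, identically distributed examples \cite{RU,Goldt,CP}. We do not use them, since for our two equations a direct estimate is short and also covers teachers used in turn. Section~\ref{sec:res} reads off the theorem.

\section{Model}
The model is that of \cite{MO}. The true teacher $\vA$, the ensemble teachers $\vB_1,\dots,\vB_K$ and the student $\vJ$ are vectors in $\mathbb{R}^N$. We write $\langle\cdot\rangle$ for a mean and $\|\cdot\|$ for the Euclidean norm, and put
\[
(\va,\vc)=\frac{\va\cdot\vc}{N},\qquad |\va|^2=(\va,\va).
\]
In \cite{MO}, the components of $\vA$ and of the initial student $\vJ^0$ are independent standard Gaussian variables, and each $\vB_k$ is obtained by reversing the signs of some components of $\vA$. We need only the following consequences, which hold in probability as $N\to\infty$ with $K$ fixed:
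\begin{equation}
\begin{gathered}
|\vA|,\ |\vB_k|,\ |\vJ^0|\to1,\qquad (\vJ^0,\vA),\ (\vJ^0,\vB_k)\to0,\\
(\vA,\vB_k)\to R_{Bk},\qquad (\vB_k,\vB_{k'})\to q_{kk'}.
\end{gathered}
\label{eq:init}
\end{equation}

An input $\vx$ has independent ${\cal N}(0,1/N)$ components. The output of each perceptron is the dot product of its weights with $\vx$, plus an independent centered Gaussian noise. The noise variances are $\sigma_A^2$, $\sigma_{Bk}^2$ and $\sigma_J^2$. At step $m$, the student receives a new input and takes a gradient step on half the squared difference between its output and that of teacher $k_m$:
\begin{equation}
\vJ^{m+1}=\vJ^m+f^m\vx^m,\qquad
f^m=\eta\left[(\vB_{k_m}-\vJ^m)\cdot\vx^m+n^m\right].
\label{eq:update}
\end{equation}
Here $n^m$ is the teacher's noise minus the student's. Given $k_m=k$, it is Gaussian with variance $\sigma_k^2=\sigma_{Bk}^2+\sigma_J^2$. The teachers are used either in turn, $k_m=(m\bmod K)+1$, or at random, in which case the $k_m$ are uniform on $\{1,\dots,K\}$ and drawn independently. Time is $t=m/N$. As in \cite{MO}, the limit $N\to\infty$ is taken before any limit in $t$, $\eta$ or $K$.

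The quantities of interest are the length $l=|\vJ|$, the overlaps $r_J=(\vJ,\vA)$ and $r_{BkJ}=(\vJ,\vB_k)$, and the direction cosine $R_J=r_J/(l|\vA|)$. Averages over the ensemble are denoted by
\[
R_B=\frac1K\sum_kR_{Bk},\qquad
\bar q=\frac1{K^2}\sum_{k,k'}q_{kk'},\qquad
\sigma^2=\frac1K\sum_k\sigma_k^2 .
\]

\section{Theory}
\subsection{Generalization error}
For fixed vectors $\va$ and $\vc$,
\begin{equation}
\langle(\va\cdot\vx)(\vc\cdot\vx)\rangle=(\va,\vc),\qquad
\langle(\va\cdot\vx)^2\|\vx\|^2\rangle=\Bigl(1+\frac2N\Bigr)|\va|^2 .
\label{eq:gauss}
\end{equation}
For the second identity, rotate $\va$ onto the first axis and use $\langle x_1^2\|\vx\|^2\rangle=(3+N-1)/N^2$. The generalization error is half the mean squared difference between the outputs of the student and the true teacher on a new input. By the first identity, it equals
\begin{equation}
\epsilon_{Jg}=\frac12\left(|\vJ-\vA|^2+\sigma_A^2+\sigma_J^2\right)
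=\frac12\left(l^2-2r_J+|\vA|^2+\sigma_A^2+\sigma_J^2\right).
\label{eq:eg}
\end{equation}

\subsection{Two uncoupled equations and their solutions}\label{sec:eq}
Define the mean teacher, the deviations from it, and their variance by
\[
\mB=\frac1K\sum_k\vB_k,\qquad \vb_k=\vB_k-\mB,\qquad V_N=\frac1K\sum_k|\vb_k|^2 .
\]
Since $\sum_k\vb_k=\bm0$, every vector $\va$ satisfies
\begin{equation}
\frac1K\sum_k(\vb_k-\va)=-\va,\qquad
\frac1K\sum_k|\vb_k-\va|^2=|\va|^2+V_N .
\label{eq:mean}
\end{equation}
We have $|\mB|^2\to\bar q$ by Eq.~(\ref{eq:init}), so the choice $\va=-\mB$ shows that $V_N$ tends to
\[
V=1-\bar q .
\]

Put $\vD=\vJ-\mB$. Our order parameters are
\[
p_{\vc}=(\vD,\vc),\qquad d=|\vD|^2,
\]
where $\vc$ is any fixed vector. A step with teacher $k$ adds $f\vx$ to $\vD$, with $f=\eta[(\vb_k-\vD)\cdot\vx+n]$. The increments are therefore
\begin{equation}
N\Delta p_{\vc}=f\,\vc\cdot\vx,\qquad
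N\Delta d=2f\,\vD\cdot\vx+f^2\|\vx\|^2 .
\label{eq:inc}
\end{equation}
By Eq.~(\ref{eq:gauss}), their means for given $\vD$ and $k$ are
\begin{equation}
\begin{aligned}
\langle N\Delta p_{\vc}\rangle&=\eta(\vb_k-\vD,\vc),\\
\langle N\Delta d\rangle&=2\eta(\vb_k-\vD,\vD)
+\eta^2\Bigl[\Bigl(1+\frac2N\Bigr)|\vb_k-\vD|^2+\sigma_k^2\Bigr].
\end{aligned}
\label{eq:drift}
\end{equation}
Now average over $k$ using Eq.~(\ref{eq:mean}). The individual teachers disappear, and with $\lambda=\eta(2-\eta)$ the right-hand sides become
\begin{equation}
-\eta p_{\vc}\qquad\text{and}\qquad
-\lambda d+\eta^2(V_N+\sigma^2)+\frac{2\eta^2}{N}(d+V_N).
\label{eq:avg}
\end{equation}
Up to terms of order $1/N$, these are the mean increments for a single teacher $\mB$ with total noise variance $V_N+\sigma^2$. Each has the form $\beta-\alpha X$, where
\[
(X,\alpha,\beta)=(p_{\vc},\ \eta,\ 0)\qquad\text{or}\qquad
\bigl(d,\ \lambda,\ \eta^2(V_N+\sigma^2)\bigr).
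\]
The solutions of $\hat X'=\beta-\alpha\hat X$ with $\hat X(0)=X^0$ are
\begin{equation}
\hat p_{\vc}(t)=p_{\vc}^0\,e^{-\eta t},\qquad
\hat d(t)=d^0e^{-\lambda t}+\eta^2(V_N+\sigma^2)\int_0^te^{-\lambda s}\,\mathrm{d}s .
\label{eq:sol}
\end{equation}
Section~\ref{sec:sa} proves that $X^{\lfloor tN\rfloor}-\hat X(t)\to0$ in probability.

All the quantities of interest now follow from the identities $(\vJ,\vc)=(\mB,\vc)+p_{\vc}$ and $l^2=|\mB|^2+2p_{\mB}+d$. Take $\vc=\vA$, $\vB_k$ and $\mB$. For these vectors Eq.~(\ref{eq:init}) gives $p_{\vc}^0+(\mB,\vc)\to0$, and it also gives $d^0\to1+\bar q$. Thus, for every real $\eta$, every $t\ge0$ and either order of the teachers, the following limits hold in probability at step $\lfloor tN\rfloor$:
\begin{align}
r_J&\to R_B(1-e^{-\eta t}),\qquad
r_{BkJ}\to\frac1K\sum_{k'}q_{kk'}\,(1-e^{-\eta t}),
\label{eq:r}\\
l^2&\to\bar q\,(1-2e^{-\eta t})+(1+\bar q)e^{-\lambda t}
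+\eta^2(V+\sigma^2)\int_0^te^{-\lambda s}\,\mathrm{d}s .
\label{eq:l}
\end{align}
The learning curve is then given by Eq.~(\ref{eq:eg}). Since $\lambda\le2\eta$, the limit of $l^2$ is at least $e^{-2\eta t}+\bar q(1-e^{-\eta t})^2>0$, so $R_J$ converges as well. Equations~(\ref{eq:r}) and (\ref{eq:l}) are the solutions found in \cite{MO}.\footnote{In Eq.~(40) of the arXiv version of \cite{MO}, the coefficient of $e^{-\lambda t}$ is printed, in our notation, as $1+[\eta(1+\sigma^2)-2\bar q]/(2-\eta)$. The first plus sign should be a minus sign, as the initial condition $l=1$ requires. The steady state is unaffected.}

\subsection{Self-averaging}\label{sec:sa}
Fix $T>0$ and condition on $\vA$, the $\vB_k$ and $\vJ^0$. We may suppose that $|\vA|,|\vB_k|,|\vJ^0|\le2$, since the probability of this event tends to 1. Let $X$ be either $d$ or any $p_{\vc}$ with $|\vc|\le4$; this includes $\vc=\vb_k$. Below, $C$ denotes constants that depend only on $T$, $K$, $\eta$ and the noise variances, and $Y=O(\delta)$ means $\langle Y^2\rangle^{1/2}\le C\delta$. Only steps $m\le TN$ are considered.

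We first bound a single step. Given $\vD$ and $k$, the variables $f$, $\vc\cdot\vx$ and $\vD\cdot\vx$ are centered Gaussians with variances at most $C(1+d)$, and $\langle\|\vx\|^8\rangle\le105$. Applying the Cauchy--Schwarz inequality in Eq.~(\ref{eq:inc}) and then averaging over $\vD$ and $k$ gives
\[
\langle(\Delta X)^2\rangle^{1/2}\le\frac CN\,\langle(1+d)^2\rangle^{1/2}.
\]
The case $X=d$ shows that $\langle(1+d)^2\rangle^{1/2}$ grows by a factor of at most $1+C/N$ per step, so it stays bounded for $TN$ steps. Hence
\begin{equation}
\Delta X=O(1/N),\qquad X=O(1).
\label{eq:small}
\end{equation}

Next we group the steps into rounds of length $K$, as is usual for incremental gradient methods \cite{BT}. Consider a round that starts at step $m$, and let $\langle\cdot\rangle_m$ be the mean given the history up to $\vJ^m$. Write $F_k(\vD)$ for the right-hand side in Eq.~(\ref{eq:drift}) that belongs to $X$. It is an affine function of $d$, $p_{\vc}$ and $p_{\vb_k}$ with bounded coefficients. By Eq.~(\ref{eq:small}), $F_k(\vD^j)=F_k(\vD^m)+O(1/N)$ for each of the $K$ teachers and each step $j$ of the round. \emph{In either order, the expected number of uses of each teacher in a round is one.} Therefore
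\begin{align}
\langle X^{m+K}-X^m\rangle_m
&=\frac1N\sum_{j=m}^{m+K-1}\langle F_{k_j}(\vD^j)\rangle_m
=\frac1N\sum_{k=1}^KF_k(\vD^m)+O(N^{-2})\nonumber\\
&=\frac KN(\beta-\alpha X^m)+O(N^{-2}),
\label{eq:round}
\end{align}
where the last equality uses Eq.~(\ref{eq:avg}) and $d=O(1)$.

By Taylor's formula, $\hat X(m/N)$ also satisfies Eq.~(\ref{eq:small}), and its change over the round is $(K/N)(\beta-\alpha\hat X(m/N))+O(N^{-2})$. So the error $E^m=X^m-\hat X(m/N)$ and its change $G=E^{m+K}-E^m$ satisfy
\[
E^m=O(1),\qquad G=O(1/N),\qquad
\langle G\rangle_m=-\frac{\alpha K}{N}E^m+O(N^{-2}).
\]
Expanding $(E^m+G)^2$, we find
\[
\langle(E^{m+K})^2\rangle\le\Bigl(1+\frac{2|\alpha|K}{N}\Bigr)\langle(E^m)^2\rangle+\frac{C}{N^2}.
\]
Since $E^0=0$ and there are at most $TN/K$ rounds, the left-hand side never exceeds $(TN/K)\,e^{2|\alpha|T}C/N^2$. The steps of an unfinished round change $E$ by $O(1/N)$. We conclude that
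\begin{equation}
\bigl\langle\bigl(X^m-\hat X(m/N)\bigr)^2\bigr\rangle\le\frac CN
\qquad(0\le m\le TN),
\end{equation}
which completes the proof of Eqs.~(\ref{eq:r}) and (\ref{eq:l}).

\section{Results and Discussion}\label{sec:res}
From now on, all quantities stand for their limits as $N\to\infty$. For the uniform ensembles discussed in \cite{MO}, the $R_{Bk}$ are all equal, the $\sigma_{Bk}^2$ are all equal, and $q_{kk'}=q$ for $k\ne k'$. Then
\begin{equation}
V=(1-q)\Bigl(1-\frac1K\Bigr).
\label{eq:V}
\end{equation}
The number and the variety of the teachers affect $l$, $\epsilon_{Jg}$ and $R_J$ only through $V$. It increases strictly with $K$ if $q<1$, and increases strictly as $q$ decreases if $K\ge2$. In the comparisons below, $R_B$ and the noise variances are held fixed, and statements about $R_J$ assume $R_B>0$.

Let $0<\eta<2$, so that both rates $\eta$ and $\lambda$ are positive. As $t\to\infty$, Eq.~(\ref{eq:sol}) gives $p_{\vc}\to0$ and $d\to\eta(V+\sigma^2)/(2-\eta)$. The student is then the mean teacher, of squared length $1-V$, plus a fluctuation orthogonal to every teacher. The steady values are
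\begin{gather}
l^2=1-V+\frac{\eta}{2-\eta}\,(V+\sigma^2),\qquad R_J=\frac{R_B}{l},
\label{eq:stl}\\
\epsilon_{Jg}=1-R_B-\frac{1-\eta}{2-\eta}\,V
+\frac12\Bigl(\frac{\eta\,\sigma^2}{2-\eta}+\sigma_A^2+\sigma_J^2\Bigr).
\label{eq:steg}
\end{gather}
The coefficient of $V$ in both $l^2$ and $\epsilon_{Jg}$ has the sign of $\eta-1$. Moreover, as $\eta\to0$ and $K\to\infty$ in any manner, $V\to1-q$ and hence $l^2\to q$. This proves the theorem of Miyoshi and Okada, which reads as follows for the steady state.
\begin{enumerate}
\item[(i)] \emph{For $0<\eta<1$, raising $K$ or lowering $q$ lowers $\epsilon_{Jg}$ and $l$ and raises $R_J$.}
\item[(ii)] \emph{For $\eta=1$, none of the three depends on $K$ or $q$. For $1<\eta<2$, each moves in the direction opposite to that in (i).}
\item[(iii)] \emph{For $q>0$, $R_J\to R_B/\sqrt q$ as $\eta\to0$ and $K\to\infty$. If $q=R_B^2$, this limit is 1, whatever the noise variances.}
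\end{enumerate}
For $\eta\ne1$, the changes in (i) and (ii) are strict whenever $V$ changes. The appendix shows that independently generated teachers have $q=R_B^2$.

The dependence on the learning rate can be read from the same equations. If $V+\sigma^2>0$, the steady values of $l$ and $\epsilon_{Jg}$ increase with $\eta$ and diverge as $\eta\uparrow2$, while $R_J$ decreases to zero. If $\eta<0$ or $\eta>2$, then $\lambda<0$ and $d\ge e^{-\lambda t}$, so $l$ and $\epsilon_{Jg}$ diverge as $t\to\infty$.

The reversal also holds before the steady state is reached. Put $\bar q=1-V$ in Eq.~(\ref{eq:l}). The coefficient of $V$ vanishes at $t=0$, and since $\lambda+\eta^2=2\eta$, its time derivative is $2\eta(e^{-\lambda t}-e^{-\eta t})$. As $r_J$ does not involve $V$,
\begin{equation}
\frac{\partial\epsilon_{Jg}}{\partial V}
=\eta\int_0^t\left(e^{-\lambda s}-e^{-\eta s}\right)\mathrm{d}s .
\end{equation}
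Because $\lambda-\eta=\eta(1-\eta)$, at every $t>0$ this is negative for $0<\eta<1$, zero for $\eta=1$ and positive for $\eta>1$. Thus $\eta=1$ is the positive learning rate at which the two order parameters relax equally fast.

\section{Conclusion}
We have proved the theorem of Miyoshi and Okada by treating the ensemble as its mean teacher with additional noise. Two uncoupled relaxation equations give the whole learning curve, and one mean-square estimate justifies both of them for teachers used in turn or at random. The variance of the ensemble is subtracted once from the steady squared distance to the true teacher and added back with weight $\eta/(2-\eta)$. This weight crosses 1 at $\eta=1$, which gives the reversal. It vanishes as $\eta\to0$, leaving the student at the mean teacher, and the mean of many independent teachers points along the true teacher.

\appendix
\section{Independently generated teachers}
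Let $B_{ki}=s_{ki}A_i$, where the signs $s_{ki}=\pm1$ have mean $R_B$ and are independent of each other and of $\vA$. For $k\ne k'$, the law of large numbers gives
\[
(\vA,\vB_k)=\frac1N\sum_is_{ki}A_i^2\to R_B,\qquad
(\vB_k,\vB_{k'})=\frac1N\sum_is_{ki}s_{k'i}A_i^2\to R_B^2 .
\]
Hence $q=R_B^2$.

The same value results if the teachers are drawn independently and uniformly among the directions having cosine $R_B$ with $\vA$. Normalizing $|\vA|=|\vB_k|=1$, we can write $\vB_k=R_B\vA+\sqrt{1-R_B^2}\,\vU_k$, with the $\vU_k$ independent and uniform on the sphere $\{\vU\perp\vA,\ |\vU|=1\}$. Then $(\vB_k,\vB_{k'})=R_B^2+(1-R_B^2)(\vU_k,\vU_{k'})$, and $\langle(\vU_k,\vU_{k'})^2\rangle=1/(N-1)\to0$.

\end{document}
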